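# The nonlinear synaptic laws for which Grossberg's pattern learning theorem holds

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** We study the limits of nonnegative solutions of the systems

$$\dot x_i=A(W_t,t)x_i+\sum_{k\in J}B_k(W_t,t)\,G(x_i,z_{ki})+C_i(t) \tag{1}$$

and

$$\dot z_{ji}=D_j(W_t,t)z_{ji}+E_j(W_t,t)\,F(x_i,z_{ji}), \tag{2}$$

where $i$ and $j$ range over finite sets $I$ and $J$. The $x_i$ are potentials, the $z_{ji}$ are memory traces, and the $C_i$ are inputs. The coefficients may depend on $t$ and on the history $W_t$ of the whole solution. The quantities of interest are the probabilities $X_i=x_i/\sum_kx_k$ and $y_{ji}=z_{ji}/\sum_kz_{jk}$.

The function $F$ describes how a potential is written into a trace, and $G$ how the trace is read back. A *law* is any pair of continuous functions $F,G:[0,\infty)^2\to[0,\infty)$ such that $F(x,z)$ is not independent of $x$ and $G(x,z)$ is not independent of $z$.

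Grossberg [1, Theorem 1] treats the linear law $F=x$, $G=z$, with a *spatial pattern* as input. This means that $C_i=\theta_iC$ for a fixed probability vector $\theta$. Under five hypotheses, recalled in Section 2, his theorem states that $X_i\to\theta_i$, that every $y_{ji}$ converges, and that $y_{ji}\to\theta_i$ if $\int^\infty E_j=\infty$.

We keep the five hypotheses, and replace both the linearity of the law and the special form of the input by necessary and sufficient conditions. A law gives $X\to\theta$ for all spatial patterns, in all networks satisfying the five hypotheses, if and only if

- it is homogeneous under the dilations $(x,z)\mapsto(\lambda x,\lambda^pz)$ for some $p>0$;
- $F/z$ increases in $x$ in a uniform sense;
- $G$ is nondecreasing in $z$ and satisfies an Osgood condition in logarithmic coordinates.

For these laws, and under the same hypotheses, we determine exactly which inputs give $X\to\theta$, and show that the traces store the powers $\theta_i^p$. Among laws with the last two properties, we also determine which ones always learn the rank order of a positive pattern.

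Grossberg developed the theory of [1] in [2]. In [3] he weakened the conditions on the coefficients and allowed path weights. Those refinements retain the linear law and are independent of ours. Particular nonlinear rules have been studied in other architectures, for example in [4] and [5]. Comparing the ratios of two solutions of a monotone sublinear system is a classical method [6]–[8], and cooperative systems homogeneous under weighted dilations appear in [9]. Section 3 combines this method with Osgood's uniqueness argument [10], which lets us treat unbounded coefficients and traces that approach zero. The closest antecedent of our converse that we know is the theorem of Shoval, Alon and Sontag [11]: in an analytic irreducible adapting system, exact invariance of responses forces an internal symmetry. Here the law is only continuous and only the limit of the output is prescribed. The proofs below use none of these results.

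**2. Main results.** A *network* is a choice of coefficients and of continuous nonnegative inputs, together with a nonnegative solution of (1) and (2) on $[0,\infty)$ along which the coefficients are continuous. Uniqueness is not assumed.

We require $z_{ji}(0)>0$, unless $F(x,0)>0$ for all $x>0$. In that case, which includes the linear law, zero initial traces are allowed, and statements about $y_{ji}$ refer to those $j$ whose traces are not all identically zero.

Write $C=\sum_iC_i$ and $\Phi(t,s)=\exp\int_s^tA$. A network is *admissible* if it satisfies the hypotheses of [1]:

(i) $B_j\ge0$ and $E_j\ge0$ for every $j$;

(ii) $\int_0^\infty B_j<\infty$ whenever $\int_0^\infty E_j<\infty$;

(iii) $\int_0^\infty C=\infty$;

(iv) for some $K_1,K_2>0$, we have $\int_s^t\Phi(t,v)C(v)\,dv\ge K_1$ whenever $s\ge0$ and $t-s\ge K_2$;

(v) the solution is bounded.

Call $j$ *practiced* if $\int_0^\infty E_j=\infty$. The inputs will enter through

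$$u_i(t)=\int_0^t\Phi(t,v)C_i(v)\,dv,\qquad U_i=u_i\Big/\sum_ku_k .$$

For a spatial pattern, $U=\theta$.

For $M>1$ put $R_M=[1/M,M]\times(0,M]$. Let $\omega_M(\delta)$ be the least $\omega\ge0$ such that

$$G(x',z')\ge(1-\omega)\,G(x,z)$$

for all $(x,z),(x',z')\in R_M$ with $|\log(x'/x)|\le\delta$ and $|\log(z'/z)|\le\delta$. A law is *regular* if the following hold for all $M>1$:

(R1) $\inf_{R_M}\,[F(\lambda x,z)-F(x,z)]/z>0$ for every $\lambda>1$;

(R2) $G$ is nondecreasing in $z$;

(R3) $\int_0^1d\delta/\omega_M(\delta)=\infty$, where $1/0=\infty$.

For $p>0$, a law is *$p$-homogeneous* if

$$F(\lambda x,\lambda^pz)=\lambda^pF(x,z),\qquad G(\lambda x,\lambda^pz)=\lambda G(x,z) \tag{3}$$

for all $\lambda>0$. It is *$p$-subhomogeneous* if (3) holds with $\le$ in place of $=$ for all $\lambda\ge1$.

**THEOREM 1.** *Let the law be regular and $p$-homogeneous. Consider an admissible network with arbitrary inputs, and let $\theta$ be a probability vector. Then $X(t)\to\theta$ if and only if $U(t)\to\theta$. In that case all the limits $P_{ji}=\lim y_{ji}(t)$ exist, and*

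$$P_{ji}=\theta_i^{\,p}\Big/\sum_k\theta_k^{\,p}\qquad\text{for every practiced }j. \tag{4}$$

*If $E_j\equiv0$, then $y_{ji}$ is constant.*

The linear law is regular and $1$-homogeneous, so Theorem 1 contains the theorem of [1]. The next result shows that no other law can be added.

**THEOREM 2.** *Suppose that a law gives $X(t)\to\theta$ in every admissible network whose input is a spatial pattern $\theta$. Then it is regular and $p$-homogeneous for some $p>0$. It suffices to assume this for networks with $|I|=2$, $|J|=1$, a positive pattern, a positive solution, and coefficients that depend on $t$ alone.*

Theorem 2 assumes nothing about the limits of the traces. Correct outputs in all admissible networks force the memory to use the power code (4).

In particular, the conclusions of [1, Theorem 1] hold unchanged exactly for the regular $1$-homogeneous laws. The value $p=1$ is forced by the constant solution $x_i=\theta_i$, $z_{ji}=\theta_i^p$, which occurs for $A=-1$, $B_j=0$, $C_i=\theta_i$, $E_j=1$ and $D_j=-F(1,1)$.

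Saturating laws are not homogeneous. They are covered by the following alternative.

**THEOREM 3.** *Let the law be regular.*

(a) *Suppose it is $p$-subhomogeneous for some $p>0$. In every admissible network whose input is a spatial pattern $\theta$, and for $\theta_i\ge\theta_l>0$,*

$$1\le\liminf_{t\to\infty}\frac{x_i}{x_l}\le\limsup_{t\to\infty}\frac{x_i}{x_l}\le\frac{\theta_i}{\theta_l}. \tag{5}$$

*The first inequality is strict if $\theta_i>\theta_l$. For practiced $j$, the weak inequalities (5) also hold for $(z_{ji}/z_{jl})^{1/p}$.*

(b) *Suppose it is $p$-subhomogeneous for no $p>0$. Then there is an admissible network with $|I|=2$, $|J|=1$ and $C_1\equiv C_2$ in which $x_1/x_2$ is a constant different from $1$.*

Thus a regular law either learns rank order and never sharpens contrast in the limit, or else can maintain a permanent difference between two cells with identical inputs.

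Consider for example $F=x^\alpha z^\beta$ and $G=x^{\alpha'}z^{\beta'}$, where $\alpha,\beta'>0$, $\alpha'\ge0$ and $0\le\beta<1$. This law is regular. Theorem 1 applies if $\alpha\beta'=(1-\beta)(1-\alpha')$. Theorem 3(a) applies if the left side is smaller, and Theorem 3(b) if it is larger. Similarly, with $G=z$, the choice $F=x/(1+x)$ falls under (a) and $F=x^2/(1+x^2)$ under (b).

If $G$ satisfies (3) and is nondecreasing in both variables, then $\omega_M(\delta)\le\max(1,1/p)\,\delta$, so (R3) holds. Hence Grossberg's conclusions remain true when $F$ is $x$ or $z\log(1+x/z)$ and $G$ is $z$, $\min(x,z)$ or $xz/(x+z)$.

Homogeneity, together with monotonicity of $F$ in $x$ and of $G$ in $z$, is not enough. The function $F=xz/(x+z)$ violates (R1), and $G=\max(z-x,0)$ violates (R3). For a borderline case, take $F=x$ and $G=x\psi(\log(z/x))$. Here $\gamma>0$, $\psi(s)=1+s\log^\gamma(1/s)$ on $(0,e^{-\gamma}]$, and $\psi$ is continuous and constant on either side of this interval. Then $\omega_M(\delta)$ has order $\delta\log^\gamma(1/\delta)$, so the learning theorem holds exactly when $\gamma\le1$.

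Theorems 2 and 3(b) use the full freedom that [1] gives the coefficients. A law they exclude may still learn when the coefficients are specially chosen.

**3. Proofs of Theorems 1 and 3(a).** Put $\delta_\nu=2^{-\nu}$. Call a nondecreasing function $\omega\ge0$ *Osgood* if $\int_0d\delta/\omega(\delta)=\infty$, or equivalently if $\sum_\nu\delta_\nu/\omega(\delta_\nu)=\infty$. An Osgood function has $\omega(0+)=0$. Moreover $\delta+b_1\omega(b_2\delta)$ is again Osgood for $b_1,b_2>0$, because $\sum a_\nu/(1+a_\nu)$ diverges whenever the positive series $\sum a_\nu$ does.

Fix a regular law and an admissible network. By (R1), $F$ is increasing in $x$ for $z>0$. Let $N$ bound $\sum x_i$ and all traces. Variation of constants gives $x_i\ge u_i$, so $u=\sum u_i$ satisfies $K_1\le u(t)\le N$ for $t\ge K_2$. Since

$$u(t)=\Phi(t,s)\Big[u(s)+\int_s^t\frac{C(v)}{\Phi(v,s)}\,dv\Big],$$

we obtain, for $t\ge s\ge K_2$,

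$$\Phi(t,s)\le N/K_1,\qquad \lim_{t\to\infty}\Phi(t,s)=0. \tag{6}$$

The limit follows from the bound and (iii).

Let $l$ be an index with $\liminf x_l>0$. A positive trace stays positive, because $\dot z_{ji}\ge D_jz_{ji}$. By the convention on initial traces, $z_{jl}$ is therefore eventually positive unless $E_j$ eventually vanishes. For a given $i$, put

$$r=x_i/x_l,\qquad \rho_j=z_{ji}/z_{jl}.$$

**LEMMA 1.** *Let $\liminf x_l>0$ and $\limsup r\le L$. Suppose that $F(\lambda x,\lambda^pz)\le\lambda^pF(x,z)$ for all $x,z$ and all $\lambda>L$. Then $\limsup\rho_j\le L^p$ for every practiced $j$.*

*Proof.* Take $L<\lambda_1<\lambda_2$. Eventually $r\le\lambda_1$. If at such a time $\rho_j=\lambda^p$ with $\lambda\ge\lambda_2$, then

$$F(x_i,z_{ji})\le\rho_jF(x_i/\lambda,z_{jl})\le\rho_jF(\lambda_1x_l/\lambda_2,z_{jl}).$$

Hence

$$\frac{d}{dt}\log\rho_j\le-E_j\,\frac{F(x_l,z_{jl})-F(\lambda_1x_l/\lambda_2,z_{jl})}{z_{jl}}\le-\kappa E_j,$$

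where by (R1) the constant $\kappa>0$ is the same for all late times. Since $\int^\infty E_j=\infty$, the ratio $\rho_j$ enters $[0,\lambda_2^p]$ and stays there. ∎

**LEMMA 2.** *Let $\liminf u_l>0$ and $u_i-\mu u_l\to0$, where $\mu\ge0$. Let $L>\mu$ satisfy $G(Lx,L^pz)\le LG(x,z)$ for all $x,z$. If $\limsup r\le L$, and $\limsup\rho_j\le L^p$ for every practiced $j$, then $\limsup r<L$.*

*Proof.* We first choose time windows adapted to the solution. Put

$$a=x_l^{-1}\sum_kB_kG(x_l,z_{kl}),\qquad c=C_l/x_l .$$

Then $\dot x_l/x_l=A+a+c$, so (6) gives $\int^\infty(a+c)=\infty$. Choose $q>0$ such that eventually $2q\le u_l/x_l\le1$, and put $H=\log(1/q)$. For large $t$ choose $s=s(t)$ with

$$\int_s^t(a+c)=H .$$

Then $s(t)\to\infty$. The equation $(u_l/x_l)'=c-(a+c)u_l/x_l$ gives $2q\le e^{-H}+\int_s^tc$, and so

$$\int_s^tc\ge q. \tag{7}$$

Next we derive a differential inequality for $r$. By (1),

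$$\dot r=x_l^{-1}\sum_{k\ \mathrm{practiced}}B_kG(x_i,z_{ki})-ra-(r-\mu)c+h, \tag{8}$$

where

$$h=\frac{C_i-\mu C_l}{x_l}+x_l^{-1}\sum_{k\ \mathrm{not\ practiced}}B_kG(x_i,z_{ki}).$$

The first term of $h$ equals $\dot\sigma+(a+c)\sigma$, where $\sigma=(u_i-\mu u_l)/x_l\to0$. The second is integrable at infinity by (ii) and (v). Hence $\int h=o(1)$ as $t\to\infty$, uniformly over subintervals of $[s,t]$.

Let $0<\delta\le(L-\mu)/2$. At late times $r\le L+\delta$, and $\rho_k\le(L+\delta)^p$ for practiced $k$. Suppose also that $r\ge L-\delta$. The points $(rx_l,(L+\delta)^pz_{kl})$ and $(Lx_l,L^pz_{kl})$ then lie in a rectangle $R_M$ independent of $\delta$. The logarithms of their coordinates differ by at most $b\delta$, where $b=\max(2,p)/L$. Fix $\kappa\in(0,(L-\mu)/2]$ with $\omega_M(b\kappa)\le\frac12$. For $\delta\le\kappa$, condition (R2) and the definition of $\omega_M$ give

$$G(x_i,z_{ki})\le\big(1+2\omega_M(b\delta)\big)G(Lx_l,L^pz_{kl})\le\big(r+\Omega(\delta)\big)G(x_l,z_{kl}).$$

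Here $\Omega(\delta)=\delta+2L\omega_M(b\delta)$, which is Osgood. Thus (8) shows that, for each fixed $\delta\le\kappa$ and at all sufficiently late times,

$$r\ge L-\delta\quad\Longrightarrow\quad\dot r\le\Omega(\delta)a-\kappa c+h. \tag{9}$$

Choose first $\nu_1$ and then $\nu_2>\nu_1$ so that $\delta_{\nu_1}\le\kappa$ and

$$2\delta_{\nu_1}+H\Omega(\delta_{\nu_1})<\kappa q,\qquad \sum_{\nu=\nu_1}^{\nu_2}\frac{\delta_\nu}{\Omega(\delta_\nu)}>4H. \tag{10}$$

Let $t$ be large. If $r\ge L-\delta_{\nu_1}$ throughout $[s,t]$, then (7) and (9) give

$$-2\delta_{\nu_1}\le r(t)-r(s)\le H\Omega(\delta_{\nu_1})-\kappa q+o(1),$$

contrary to (10). So $r<L-\delta_{\nu_1}$ somewhere in $[s,t]$.

Suppose now that $r(t)\ge L-\delta_{\nu_2+1}$. For $\nu_1\le\nu\le\nu_2+1$, let $t_\nu$ be the last time in $[s,t]$ at which $r=L-\delta_\nu$. These times increase with $\nu$, and $r\ge L-\delta_\nu$ on $[t_\nu,t]$. For $\nu_1\le\nu\le\nu_2$, integration of (9) yields

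$$\frac{\delta_\nu}{2}\le\Omega(\delta_\nu)\int_{t_\nu}^{t_{\nu+1}}a+o(1).$$

For large $t$, each of these finitely many integrals is therefore at least $\delta_\nu/(4\Omega(\delta_\nu))$. By (10) their sum exceeds $H$, which is impossible. Hence $\limsup r\le L-\delta_{\nu_2+1}$. ∎

*Proof of Theorem 1.* Choose $l$ with $\theta_l>0$, and for a given $i$ put $\mu=\theta_i/\theta_l$.

Suppose $U\to\theta$. Then $\liminf x_l\ge\liminf u_l\ge K_1\theta_l$ and $u_i-\mu u_l\to0$. The number $L=\limsup r$ is finite. If $L>\mu$, Lemmas 1 and 2 give $\limsup r<L$, a contradiction. Thus $\limsup x_i/x_l\le\theta_i/\theta_l$. When $\theta_i>0$ we may exchange $i$ and $l$. Hence $r\to\mu$ for every $i$, and $X\to\theta$.

From now on assume only that $X\to\theta$. Then $\liminf x_l>0$ and $r\to\mu$. Apply Lemma 1, and apply it again with $i$ and $l$ exchanged if $\theta_i>0$. This gives $\rho_j\to\mu^p$ for practiced $j$, which is (4).

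Let $j$ be unpracticed. If $E_j$ vanishes after some time, then $y_{ji}$ is constant after that time. Otherwise $\rho_j$ is eventually defined. Wherever it is positive, (3) gives

$$\dot\rho_j=\frac{E_j}{z_{jl}}\Big[F(rx_l,z_{ji})-F(\rho_j^{1/p}x_l,z_{ji})\Big].$$

So within any closed interval of positive numbers that omits $\mu^p$, the ratio $\rho_j$ can eventually move only toward $\mu^p$. It is therefore bounded, and it cannot cross such an interval in both directions infinitely often. Hence it converges. This holds for every $i$, so all $P_{ji}$ exist.

It remains to prove $U\to\theta$. Since $u\ge K_1$ eventually, it suffices to show that $u_i-\mu u_l\to0$ for every $i$. If $\theta_i=0$, this follows from $u_i\le x_i$. If $\theta_i>0$, then (3) and $\omega_M(0+)=0$ give

$$G(x_i,z_{ki})=(\mu+o(1))\,G(x_l,z_{kl})$$

for practiced $k$. Put $V=(x_i-u_i)-\mu(x_l-u_l)$ and $S=\sum_kB_kG(x_l,z_{kl})$. By (ii), $\dot V-AV$ is the sum of $o(1)S$ and an integrable function. Also $\int_s^t\Phi(t,v)S(v)\,dv\le x_l(t)\le N$. Variation of constants from a large initial time $s$, together with (6), now gives $V\to0$. Since $x_i-\mu x_l\to0$, the claim follows. ∎

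*Proof of Theorem 3(a).* Take any $i,l$ with $\theta_l>0$, and put $\mu=\theta_i/\theta_l$. Then $u_i=\mu u_l$ and $\liminf u_l>0$. If $L=\limsup r$ exceeded $\max(1,\mu)$, Lemmas 1 and 2 would give a contradiction. So $\limsup r\le\max(1,\mu)$. Lemma 1 then gives $\limsup\rho_j\le\max(1,\mu)^p$ for practiced $j$. If $\mu<1$, Lemma 2 with $L=1$ gives $\limsup r<1$. Apply these facts to both $(i,l)$ and $(l,i)$. ∎

**4. Proofs of Theorems 2 and 3(b).** Let $I=\{1,2\}$ and $|J|=1$, and drop the index $j$. Define continuous nonnegative functions on $\mathbb R^2$ by

$$f(\log x,\log z)=F(x,z)/z,\qquad g(\log x,\log z)=G(x,z)/x .$$

For a positive solution and a positive spatial pattern, put

$$w=(w_1,w_2)=(\log x_2,\log z_2),\qquad \Delta=(\xi,\eta)=\Big(\log\frac{x_1}{x_2},\ \log\frac{z_1}{z_2}\Big),$$

and let $m=\log(\theta_1/\theta_2)$ and $c=C_2/x_2$. Then $X\to\theta$ means $\xi\to m$. Equations (1) and (2) are equivalent to

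$$\dot\xi=B\,[g(w+\Delta)-g(w)]+c\,(e^{m-\xi}-1),\qquad \dot\eta=E\,[f(w+\Delta)-f(w)] \tag{11}$$

and

$$A=\dot w_1-Bg(w)-c,\qquad D=\dot w_2-Ef(w). \tag{12}$$

We may therefore prescribe $w$ freely and use (12) to define $A$ and $D$.

A *phase at $w$* is a solution of (11) on a compact interval, with $w$ constant and with continuous $B,E,c\ge0$. A *cycle* is a finite sequence of phases. Each phase starts from the value of $\Delta$ at which the preceding phase ended, also when passing from one cycle to the next.

**LEMMA 3.** *Fix $m$ and an infinite sequence of cycles. Suppose there is a constant $K$ such that, in every cycle, $|\xi|$, $\eta$, $|w_1|$, $w_2$ and the total variation of $w_1$ are at most $K$, and*

$$\int E\ge\frac1K,\qquad \frac1K\le\int c\le K,\qquad \int Bg(w)\le K .$$

*Then there is an admissible network, with coefficients depending on $t$ alone, in which $\Delta$ runs through the given phases in order and is constant between them.*

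*Proof.* Assign disjoint closed subintervals of $(n-1,n)$, in order, to the phases of the $n$th cycle. Transfer each phase to its subinterval by a monotone $C^1$ change of time whose derivative vanishes at the endpoints, and multiply $B,E,c$ by this derivative. This preserves (11) and the three integrals.

Between phases put $B=E=c=0$, and move $w$ monotonically along a segment to its next position, with zero velocity at both ends. Define $A$ and $D$ by (12), and put $C=ce^{w_1}/\theta_2$. All coefficients are continuous, and (i), (ii), (iii) and (v) hold.

We have $\int_{n-1}^n|A|\le5K$ and $\int_{n-1}^nC\ge e^{-K}/K$. For $t\ge2$, the interval $[t-2,t]$ contains some $[n-1,n]$, and $\Phi(t,v)\ge e^{-10K}$ for $v\in[n-1,n]$. So (iv) holds with $K_2=2$. ∎

We use four kinds of phases. In a *$B$-phase*, an *$E$-phase* or a *$c$-phase*, the named coefficient is $1$ and the other two are $0$. Then (11) is a scalar autonomous equation, and the moving variable crosses in finite time any compact interval on which its velocity does not vanish.

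A *holding phase* is available when $g(w+\Delta)-g(w)$ is nonzero and has the sign of $\xi-m$. It has unit length and coefficients

$$E=0,\qquad c=1,\qquad B=\frac{1-e^{m-\xi}}{g(w+\Delta)-g(w)},$$

and it keeps $\Delta$ fixed.

*Proof of Theorem 2.* By hypothesis, $\xi\to m$ in every network supplied by Lemma 3.

*Step 1. If $f(w+\Delta)=f(w)$ for one $w$, then $\Delta$ is a period of $g$.* Otherwise $g(w'+\Delta)\ne g(w')$ for some $w'$. Choose $m=\xi\pm1$ so that a holding phase at $w'$ is available. Alternate it with an $E$-phase at $w$ of unit length in which $\Delta$ is constant. Then $\xi$ is a constant different from $m$, a contradiction.

*Step 2. The functions $f$ and $g$ are invariant along a common line.* The periods of $g$ form a closed subgroup $\Pi$ of $\mathbb R^2$. It is proper, since $g$ is not constant. For each $w$, the continuous odd function

$$\Delta\mapsto f(w+\Delta/2)-f(w-\Delta/2)$$

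has a zero on every circle about the origin. By Step 1 these zeros belong to $\Pi$.

Thus $\Pi$ is not discrete, and so it contains a line $\ell$ through the origin. The proper closed subgroup $\Pi/\ell$ of $\mathbb R^2/\ell$ is discrete, so all sufficiently short elements of $\Pi$ lie in $\ell$. On a small circle, the zeros just found must therefore be the two points of $\ell$. Hence $f(w+\Delta/2)=f(w-\Delta/2)$ for all $w$ and all short $\Delta\in\ell$. So $f$, like $g$, is invariant along $\ell$.

The line is not horizontal, since $F$ depends on $x$, and not vertical, since $G$ depends on $z$. It is thus spanned by $(1,p)$ with $p\ne0$, and

$$f(w)=\varphi(w_2-pw_1),\qquad g(w)=\psi(w_2-pw_1) \tag{13}$$

for nonconstant continuous $\varphi,\psi\ge0$. This is (3) in the open quadrant.

In the remaining steps, a phase "at $s$" is a phase at $w=(0,s)$, and $d=\eta-p\xi$. The two brackets in (11) become $\psi(s+d)-\psi(s)$ and $\varphi(s+d)-\varphi(s)$.

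*Step 3. The function $\varphi$ is strictly monotone.* Suppose $\varphi(s+d)=\varphi(s)$ with $d>0$. We use the classical horizontal chord argument. The increments of $\varphi$ over $n$ equal parts of $[s,s+d]$ sum to zero, so $\varphi(\cdot+d/n)-\varphi(\cdot)$ has a zero. By Step 1, every $d/n$ is a period of $\psi$. Then $\psi$ is constant, a contradiction.

*Step 4. We have $p>0$, and (R1) holds.* We claim that

$$\liminf_{s\to-\infty}|\varphi(s+d_0)-\varphi(s)|>0\qquad\text{for every }d_0>0. \tag{14}$$

Suppose this fails for some $d_0$. Since $\psi$ is not constant, there are a point $s_*$ and an interval $[d_1-\varepsilon,d_1+\varepsilon]\subset(0,d_0)$ on which $\psi(s_*+d)-\psi(s_*)$ does not vanish. By Step 3, there are $s_n\to-\infty$ with

$$|\varphi(s_n+d)-\varphi(s_n)|\le2^{-n}\varepsilon\qquad(0\le d\le d_0,\ n\ge1).$$

Start from $\xi=0$, $\eta=d_1$, and choose $m=\pm1$ so that a holding phase at $s_*$ is available. Let the $n$th cycle be an $E$-phase at $s_n$ of unit length, followed by a holding phase at $s_*$. The total movement of $d$ is at most $\varepsilon$, so the holding phases remain available with bounded $B$. Lemma 3 gives a network with $\xi\equiv0\ne m$. This proves (14).

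Since $\varphi$ is monotone and nonnegative, (14) forces it to be decreasing with $\varphi(-\infty)=\infty$. But $F(x,1)=\varphi(-p\log x)$ stays bounded as $x\to0$. Hence $p>0$, and (3) extends to the closed quadrant by continuity. Finally,

$$[F(\lambda x,z)-F(x,z)]/z=\varphi(s-p\log\lambda)-\varphi(s),$$

where $s=\log z-p\log x\le(1+p)\log M$ on $R_M$. So (R1) follows from (14) and Step 3.

*Step 5. Condition (R2) holds.* Suppose $\psi(s_1)>\psi(s_2)$ with $s_1<s_2$. Let $s^+$ be the last maximum point and $s^-$ the first minimum point of $\psi$ on $[s_1,s_2]$. Then $s^+<s_2$ and $s^->s_1$. For small $\varepsilon>0$ we therefore have

$$\psi(s^++d)<\psi(s^+),\qquad \psi(s^--d)>\psi(s^-)\qquad(0<d\le5p\varepsilon).$$

Take $m=0$. A $B$-phase at $s^+$, an $E$-phase at $0$ and a $c$-phase at $0$ move $\Delta$ along the path

$$(\varepsilon,2p\varepsilon)\to(-3\varepsilon,2p\varepsilon)\to(-3\varepsilon,-2p\varepsilon)\to(-\varepsilon,-2p\varepsilon).$$

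Indeed, $p\varepsilon\le d\le5p\varepsilon$ on the first two segments, and $\xi<0$ on the third. The same three phases, with $s^-$ in place of $s^+$, trace the negative of this path and return $\Delta$ to its starting point. Repeating this cycle gives a network in which $\xi$ has no limit. So $\psi$ is nondecreasing, which is (R2).

*Step 6. Condition (R3) holds.* Fix $M>1$ and put $s_0=(1+p)\log M$. Let $\omega(\delta)$ be the least $\omega\ge0$ such that $\psi(s)\ge(1-\omega)\psi(s+\delta)$ for all $s\le s_0$. By Step 5, $\omega$ is nondecreasing. Since $G(x,z)=x\psi(\log z-p\log x)$,

$$\omega_M(\delta)\le\delta+\omega((1+p)\delta).$$

It is thus enough to show that $\omega$ is Osgood.

Suppose instead that $\sum_{\nu\ge1}\delta_\nu/\omega(\delta_\nu)<\infty$. Choose $s_\nu\le s_0$ with $\psi(s_\nu)<(1-\frac12\omega(\delta_\nu))\,\psi(s_\nu+\delta_\nu)$. Then

$$\psi(s_\nu+d)-\psi(s_\nu)>\tfrac12\omega(\delta_\nu)\psi(s_\nu)\qquad(d\ge\delta_\nu).$$

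So a $B$-phase at $s_\nu$ lowers $d$ from $\delta_{\nu-1}$ to $\delta_\nu$, with

$$\int Bg(w)\le\frac{2\delta_\nu}{p\,\omega(\delta_\nu)}. \tag{15}$$

Take $m=0$, and start from $\eta=3$, $d=\frac12$. Let the $n$th cycle consist of:

1. a $c$-phase at $0$, which lowers $\xi$ until $d=1$;
2. the $B$-phases at $s_1,\dots,s_n$, which bring $d$ to $\delta_n$;
3. an $E$-phase at $0$ of unit length.

Since $\varphi$ is decreasing, $d$ stays in $[0,\delta_n]$ during the $E$-phase, and $\eta$ falls by at most $\delta_n$. Thus $2\le\eta\le3$ and $1\le p\xi\le3$ at all times.

Each $c$-phase lowers $\xi$ by an amount between $1/(2p)$ and $1/p$, at a speed between $1-e^{-1/p}$ and $1$. Its length therefore lies between two positive constants. By (15), the integral of $Bg(w)$ over a cycle is bounded independently of $n$. Lemma 3 now gives a network with $m=0$ and $\xi\ge1/p$, a contradiction. ∎

*Proof of Theorem 3(b).* Let $\mathcal P_f$ be the set of $p>0$ for which $f$ is everywhere nonincreasing in the direction $(1,p)$, and define $\mathcal P_g$ likewise. These sets are closed in $(0,\infty)$, and by hypothesis they are disjoint.

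Neither is all of $(0,\infty)$. If $\mathcal P_f$ were, letting $p\to0$ would contradict (R1). If $\mathcal P_g$ were, letting $p\to\infty$ would make $G$ nonincreasing in $z$, and hence independent of $z$ by (R2). By connectedness, some $p$ lies in neither set.

There are thus points $w,w'$ and numbers $\sigma,\sigma'>0$ with

$$f(w-\sigma(1,p))<f(w),\qquad g(w'-\sigma'(1,p))<g(w').$$

By continuity we may take $\sigma$ and $\sigma'$ rational. Divide both segments into steps of a common length. On each segment the strict inequality holds for at least one step, so after changing $w$ and $w'$ we may assume $\sigma=\sigma'$.

Take $m=0$ and start from $\Delta=(-\sigma,-p\sigma)$. Alternate an $E$-phase at $w$ of unit length with a holding phase at $w'$. In an $E$-phase, $\dot\eta\ge-f(w)$, and $\dot\eta<0$ when $\eta=-p\sigma$. So these phases exist, and $\eta\le-p\sigma$ at all times. By (R2),

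$$g(w'+\Delta)-g(w')\le g(w'-\sigma(1,p))-g(w')<0,$$

so the holding phases are available with bounded $B$. Lemma 3 gives an admissible network with $C_1\equiv C_2$ and $x_1/x_2\equiv e^{-\sigma}$. ∎
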